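# On Calibrating Model Confidence within Every True Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers trained on heterogeneous data are often over-confident on some true classes and under-confident on others. Class-wise calibration methods condition on the predicted class instead, because the true class is hidden at test time. We ask whether one confidence score can nevertheless be calibrated within every true class, or equivalently, under all class proportions at once. Methods that keep the original decisions can fail, even for the Bayes classifier. However, for any number $K$ of overlapping classes, a logit bias followed by class-wise monotone maps makes all true-class reliability curves coincide, without any binning. We also give an efficient distribution-free algorithm that reaches error $\varepsilon$ in every true class from $O(\varepsilon^{-3}+\varepsilon^{-2}\log K)$ samples per class. In contrast, achieving this calibration with near-optimal accuracy takes $\tilde\Theta(K)$ samples per class.

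## 1 Introduction

A diagnostic model that reports 90% confidence should be right nine times out of ten. A patient would like this to hold among the people who actually have her disease. A hospital would like it to hold after the prevalence of that disease changes. Ordinary calibration promises neither.

Zhao, Chen and Oymak [1] show how large the first failure can be. They under-sample half of the CIFAR-100 classes. On test images that truly belong to these classes, the network has average confidence 0.728 and accuracy 0.396. Their remedy, class-wise temperature scaling (CTS), calibrates each *predicted* class, since the true class is unavailable at inference. Their diagnosis (Figures 3 and 4 of [1]) and their remedy therefore condition on different variables. This raises a question: **can the true-class reliability diagrams be corrected by a predictor that never sees the true class?**

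Guessing uniformly with confidence $1/K$ does correct them. A meaningful answer must retain something of the classifier, so we study what it takes to retain the resolution of its scores, and what it takes to retain accuracy. Our contributions are as follows.

- **Existence at full resolution.** Decision-preserving methods such as CTS can be forced to incur constant error (Lemma 3.1). Adding one bias to each logit removes the obstruction. After a suitable bias and a class-wise monotone change of scale, correctness is independent of the true class given the score (Theorem 3.2).
- **An algorithm with few samples per class.** We let the classes take turns claiming validation points. The error bound for each class depends on its own sample size, and not on $K$ or on the other classes (Theorem 4.1).
- **The price of accuracy.** To also match the accuracy of the best true-class calibrated rule, order $K$ samples per class are necessary and, up to a logarithm, sufficient (Theorem 4.3).

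### 1.1 Related Works

Calibration error within true classes has been used as an empirical metric [3, 4]. Distribution-free guarantees are known for predicted classes [5], and [6] develops further methods that slice by prediction. Multicalibration [7, 8] treats groups whose membership can be computed from the input. A true class is not such a group.

Under label shift, calibration is restored using unlabeled target data [9, 10]. Label-conditional conformal prediction needs no target data (see [9]), but it outputs a set of labels. We obtain the corresponding invariance for one label and one confidence.

The closest work is Kiefer's theory of conditional confidence [11, 12]. In that language, we ask for a conditional confidence coefficient that does not depend on the state of nature. For two states with known densities, Kiefer and Brown [13] study the finest monotone procedure with this property. The binary case of Theorem 3.2 is essentially theirs. We know of no earlier existence theorem at this resolution for three or more classes without symmetry, and of no finite-sample guarantee.

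Our proofs borrow Nash's fixed-point map [14] and the potential argument of deterministic calibration and defensive forecasting [15, 16]. The regions cut by our algorithm are modeled on the statistically equivalent blocks of Tukey and Fraser [17, 18].

## 2 Problem Setup

**Multiclass setup:** Let $Y\in\{1,\dots,K\}$ with $K\ge2$, and let $Z\in\mathbb R^K$ be the logits of a trained classifier. Write $P_k$ for the law of $Z$ given $Y=k$ and $\mathbb E_k$ for its expectation, and set $\mu=\frac1K\sum_kP_k$. A *predictor* maps $Z$, possibly at random, to a decision $\hat Y$ and a confidence $\hat P\in[0,1]$. Put $C_k=\mathbf 1\{\hat Y=k\}$. The recall of class $k$ is $r_k=\mathbb E_kC_k$, and the balanced accuracy is $\mathrm{Acc}=\frac1K\sum_kr_k$.

**Definition 2.1 (True-class ECE).** The expected calibration error (ECE) within true class $k$ is
$$\mathrm{TECE}_k=\mathbb E_k\big|P_k(\hat Y=k\mid\hat P)-\hat P\big|=\sup_{|\phi|\le1}\mathbb E_k\big[(C_k-\hat P)\phi(\hat P)\big].$$
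We write $\text{Max-TECE}=\max_k\mathrm{TECE}_k$.

**Label shift:** Under class proportions $\pi$, the ordinary ECE is
$$\sup_{|\phi|\le1}\sum_k\pi_k\mathbb E_k[(C_k-\hat P)\phi(\hat P)]\le\sum_k\pi_k\mathrm{TECE}_k,$$
with equality when $\pi$ is a point mass. Thus Max-TECE is exactly the worst ECE over all class proportions.

**Resolution:** Our confidences will be functions of a real score $T$. To rule out calibration that only holds after averaging over $T$, we use the stronger error
$$\mathrm{Err}_k=\sup_{x\in\mathbb R}\ \sup_{|\phi|\le1}\mathbb E_k\big[(C_k-\hat P)\phi(\hat P)\mathbf 1\{T\ge x\}\big]\ \ge\ \mathrm{TECE}_k .$$
It vanishes if and only if $P_k(\hat Y=k\mid T)=\hat P$. It also limits what a separate recalibration of $T$ within class $k$ could gain. For every nondecreasing $g:\mathbb R\to[0,1]$,
$$\mathbb E_k(C_k-\hat P)^2-\mathbb E_k(C_k-g(T))^2\le2\,\mathbb E_k[(C_k-\hat P)(g(T)-\hat P)]\le4\,\mathrm{Err}_k,$$
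where the last step uses $g(T)=\int_0^1\mathbf 1\{g(T)>s\}\,ds$.

## 3 Theoretical Insights into True-Class Calibration

### 3.1 The Role of the Decision Rule

CTS never changes a decision. For true-class calibration, this property is an obstacle.

**Lemma 3.1.** Every predictor satisfies $\mathrm{TECE}_k+\mathrm{TECE}_l\ge|r_k-r_l|-\mathrm{TV}(P_k,P_l)$ for all $k,l$.

For example, take inputs distributed as $N(\pm\frac12,1)$ with class sizes in the ratio $10:1$. The Bayes classifier has recalls of about $0.997$ and $0.036$, and the total variation distance is about $0.383$. Every confidence attached to its decisions therefore has $\text{Max-TECE}\ge0.28$. This includes the exact posterior, so a distorted true-class diagram need not indicate a poorly trained model.

### 3.2 The Role of the Bias

Since decisions must sometimes change, it is natural to try the bias term of vector scaling [2]. Our first main result shows that this is the only change of decisions needed.

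**Theorem 3.2.** Suppose that $P_1,\dots,P_K$ are mutually absolutely continuous, and that each $Z_j$ and each $Z_j-Z_l$ ($j\ne l$) has no atoms under $\mu$. Then there exist $b\in\mathbb R^K$, nondecreasing maps $h_j:\mathbb R\to[0,1]$ and a measurable map $p:[0,1]\to[0,1]$ such that
$$\hat Y=\arg\max_j(Z_j+b_j),\qquad T=h_{\hat Y}(Z_{\hat Y}),\qquad\hat P=p(T)$$
have the following properties.

1. $P_k(\hat Y=k\mid T)=\hat P$ almost surely for every $k$. In particular, $\text{Max-TECE}=0$.
2. $T$ is uniform on $[0,1]$ under $\mu$, and $Z_{\hat Y}$ is almost surely a function of $(\hat Y,T)$.

The hypotheses hold for any classifier once Gaussian noise of arbitrarily small variance is added to its logits. Property 2 says that the ranking within each predicted class is fully retained.

The proof first solves the problem with finitely many confidence levels by a fixed-point argument. As the levels are refined, the confidences might oscillate, and averaging them would destroy true-class calibration. Perron's theorem rules this out. At each value of $T$, the only possible confidence is the reciprocal of the spectral radius of a normalized local confusion matrix.

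**Remarks on accuracy:** Suppose the logits are exact log-posteriors for some positive class proportions $\pi$. Then $\hat Y$ maximizes $\sum_j\pi_je^{b_j}r_j$ over all classifiers. Hence no classifier can raise one of its recalls without lowering another. The original accuracy need not be preserved, and there may be no freedom in the matter. For $K=2$ and $Z_2=-Z_1$, properties 1 and 2 force
$$\int_{\hat Y=1}\sqrt{dP_1\,dP_2}=\int_{\hat Y=2}\sqrt{dP_1\,dP_2},\tag{3.1}$$
which determines the decision rule.

## 4 Approach for True-Class Calibration

Theorem 3.2 uses the population laws and is not constructive. To work from data, we allow a monotone map of each logit in place of the bias.

Fix an integer $M\ge1$. Define $\omega(q)=(\omega_0(q),\dots,\omega_M(q))$ by $\omega_m(q)=(1-|Mq-m|)_+$. These weights are nonnegative and sum to one on $[0,1]$. Each class keeps a vector $R_k$ that records its calibration residuals at the levels $m/M$.

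> **Algorithm 1: Sequential True-Class Calibration**
>
> **Inputs:** Labeled validation logits, grid size $M$.
>
> Set $Q=\mathbb R^K$ and $R_1=\dots=R_K=0\in\mathbb R^{M+1}$. For $t=1,2,\dots$:
>
> 1. Put $\lambda_k(q)=\langle R_k,\omega(q)\rangle$. Let $q_t$ be the largest $q\in[0,1]$ with $\min_k\lambda_k(q)\ge0$, or $0$ if there is none. Let $j_t$ be the first index $k$ minimizing $\lambda_k(q_t)$.
> 2. Using an independent coin, set $p_t=m/M$ with probability $\omega_m(q_t)$.
> 3. If $Q$ contains no validation point, set $\tau_t=-\infty$ and $B_t=Q$, and stop.
> 4. Pick the validation point in $Q$ with the largest $j_t$-th logit. Call this logit $\tau_t$ and the point's label $y_t$. Remove $B_t=Q\cap\{z:z_{j_t}\ge\tau_t\}$ from $Q$.
> 5. Add $(\mathbf 1\{j_t=y_t\}-q_t)\,\omega(q_t)$ to $R_{y_t}$.
>
> **Output:** The predictor that returns $(\hat Y,\hat P)=(j_t,p_t)$ on $B_t$.

Step 1 chooses the decision and the confidence jointly. Whichever label appears in step 4, the update has nonpositive inner product with the residual vector to which it is added.

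**Connection to vector scaling:** With $n$ validation points and no ties, the algorithm stops at step $n+1$. Let $t_j(s)=\min\{t:j_t=j,\ \tau_t\le s\}$, or $n+2$ if this set is empty. The maps $h_j(s)=(1+e^{-s})^{-1}-t_j(s)$ are strictly increasing. A point $z$ lies in $B_t$ exactly when $\min_jt_j(z_j)=t$. Hence
$$\hat Y=\arg\max_jh_j(Z_j),\qquad T:=\max_jh_j(Z_j)\in(-t,-t+1)\ \text{ on }B_t .\tag{4.1}$$
The output is thus a nonparametric vector scaling, whose confidence is a function of the top rescaled logit. It is deterministic at test time.

**Theorem 4.1.** Suppose that each $Z_j$ has no atoms under each $P_k$. Let the validation set consist of $n_k\ge1$ draws from each $P_k$, all independent. For each $k$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm 1 with the score (4.1) satisfies
$$\mathrm{TECE}_k\le\mathrm{Err}_k\le\frac1{2M}+10\sqrt{\frac{M+4+\log(n_k/\delta)}{n_k}} .$$

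The predictor has one threshold for each validation point, yet the bound involves neither $K$ nor the other class sizes. It generalizes because $(j_t,p_t)$ is fixed before the $t$-th point is examined. Taking $M=\lceil1/\varepsilon\rceil$ and a union bound gives the following.

**Corollary 4.2.** There is an absolute constant $c$ with the following property for all $\varepsilon,\delta\in(0,1)$. If every $n_k\ge c(\varepsilon^{-3}+\varepsilon^{-2}\log(K/\delta))$, then with probability at least $1-\delta$ we have $\max_k\mathrm{Err}_k\le\varepsilon$. On this event, the ECE is at most $\varepsilon$ under all class proportions simultaneously.

The algorithm uses $O(nK(M+\log n))$ arithmetic operations. Each logit is sorted once, and step 1 solves $K$ linear inequalities on each of $M$ intervals.

### 4.1 The Price of Accuracy

Theorem 4.1 makes no promise about accuracy. We now show that near-optimal accuracy cannot be promised at its sample size.

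Let $\mathcal H_M$ consist of the predictors that apply a bias and then class-wise binning:
$$\hat Y=\arg\max_j(Z_j+b_j),\qquad\hat P=p_{m_{\hat Y}(Z_{\hat Y})}.$$
Here $m_j:\mathbb R\to\{1,\dots,M\}$ is nondecreasing, $p_1,\dots,p_M\in[0,1]$, and ties go to the first index. Let $\mathrm{OPT}_M$ be the supremum of Acc over the members of $\mathcal H_M$ with $\text{Max-TECE}=0$.

**Theorem 4.3.** Suppose there are $N$ validation samples per class.

- **(a)** There is an absolute constant $c$ such that the following holds for all $\varepsilon,\delta\in(0,1)$. Suppose $\mathcal H_M$ has a member with $\text{Max-TECE}=0$ and $N\ge c\,\varepsilon^{-2}(KM\log(KM/\varepsilon)+\log(1/\delta))$. Then constrained empirical risk minimization achieves $\text{Max-TECE}\le\varepsilon$ and $\mathrm{Acc}\ge\mathrm{OPT}_M-\varepsilon$ with probability at least $1-\delta$.
- **(b)** Let $\ell\ge2$ be an integer and $1\le N\le K/\ell^3$. For every algorithm, even one that outputs arbitrary randomized predictors, there are laws $P_1,\dots,P_K$ with atomless coordinates such that
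$$\mathrm{OPT}_2\ge1-\frac2\ell\qquad\text{and}\qquad\mathbb E[\mathrm{Acc}]\le\frac4\ell+2\,\mathbb E[\text{Max-TECE}].$$

In the regime $\log K\ll N\ll K$, Algorithm 1 with a suitable $M$ has vanishing Max-TECE on every instance. By part (b), any algorithm with this property has vanishing accuracy on some instances where an exactly calibrated rule has accuracy tending to one.

## 5 Conclusions

Confidence can be calibrated within every true class without access to the true class at test time. At the population level, a bias and class-wise monotone maps suffice. From data, the cost per class is at most logarithmic in $K$, and it becomes essentially linear when near-optimal accuracy is also required. Our guarantees concern the confidence of the reported label, rather than the full probability vector, and we have not evaluated the algorithm empirically. It remains open whether the bias-only decisions of Theorem 3.2 can be learned at the sample size of Corollary 4.2.

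## References

[1] Y. Zhao, J. Chen, S. Oymak. On the role of dataset quality and heterogeneity in model confidence. arXiv:2002.09831.

[2] C. Guo, G. Pleiss, Y. Sun, K. Weinberger. On calibration of modern neural networks. ICML, 2017.

[3] S. Obadinma, H. Guo, X. Zhu. Class-wise calibration: a case study on COVID-19 hate speech. Canadian AI, 2021.

[4] S. Ao, S. Rueger, A. Siddharthan. Two sides of miscalibration. arXiv:2308.03172.

[5] C. Gupta, A. Ramdas. Top-label calibration and multiclass-to-binary reductions. arXiv:2107.08353.

[6] M. Panchenko, A. Benmerzoug, M. de Benito Delgado. Class-wise and reduced calibration methods. arXiv:2210.03702.

[7] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[8] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.

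[9] A. Podkopaev, A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. arXiv:2103.03323.

[10] T. Flühmann, A. Bissoto, T.-D. Hoang, L. Koch. Towards reliable label-free performance estimation under distribution shift. arXiv:2612.18660.

[11] J. Kiefer. Admissibility of conditional confidence procedures. Ann. Statist. 4, 1976.

[12] J. Kiefer. Conditional confidence statements and confidence estimators. J. Amer. Statist. Assoc. 72, 1977.

[13] L. D. Brown. A contribution to Kiefer's theory of conditional confidence procedures. Ann. Statist. 6, 1978.

[14] J. Nash. Non-cooperative games. Ann. of Math. 54, 1951.

[15] S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. COLT, 2004.

[16] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[17] J. Tukey. Non-parametric estimation II. Ann. Math. Statist. 18, 1947.

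[18] D. A. S. Fraser. Sequentially determined statistically equivalent blocks. Ann. Math. Statist. 22, 1951.

## A Proofs of Main Theorems

### A.1 Proof of Lemma 3.1

Taking $\phi\equiv\pm1$ gives $|r_k-\mathbb E_k\hat P|\le\mathrm{TECE}_k$, and likewise for $l$. Since $\hat P\in[0,1]$, we also have $|\mathbb E_k\hat P-\mathbb E_l\hat P|\le\mathrm{TV}(P_k,P_l)$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.2

We use a standard consequence of Brouwer's theorem.

**Lemma A.1.** Let $d$ be a continuous vector field on a finite product of probability simplices. Suppose that on each factor the coordinates of $d$ sum to zero, and that $d_i(x)\ge0$ whenever $x_i=0$. Then $d$ has a zero.

*Proof.* On each factor, map $x_i$ to $(x_i+d_i^+)/(1+\gamma)$, where $\gamma$ is the sum of the positive parts $d_i^+$ over that factor. At a fixed point, $d_i^+=\gamma x_i$. If $\gamma>0$, then $d_i>0$ where $x_i>0$ and $d_i\ge0$ elsewhere, contradicting the zero sum. So all $d_i\le0$, and therefore all vanish. ∎

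**Step 1: Finitely many levels.** For $a$ in the simplex $\Delta_K$, define
$$A_j(a)=\{z:a_je^{z_j}>a_le^{z_l}\text{ for all }l\ne j\}.$$
These sets partition $\mathbb R^K$ up to a $\mu$-null set, because logit differences have no atoms. If $a_j=0$, then $A_j(a)$ is empty. If $a'\to a$, each point of $A_j(a)$ eventually lies in $A_j(a')$, so $\mu(A_j(a')\triangle A_j(a))\to0$.

Let $G^a_j(s)=\mu(A_j(a)\cap\{z_j\le s\})$. This function is continuous in $s$, and it is continuous in $a$ uniformly over $s$. The map $z\mapsto G_j^a(z_j)$ sends $\mu$ restricted to $A_j(a)$ to Lebesgue measure on $[0,\mu(A_j(a))]$.

Fix $M$. For a $K\times M$ array $w$ with columns in $\Delta_K$, put $c_{jm}=\frac1M\sum_{i\le m}w_{ji}$ and
$$D_{jm}=\{z\in A_j(a):c_{j,m-1}<G_j^a(z_j)\le c_{jm}\}.$$
By the preceding observations, the indicator of $D_{jm}$ converges $\mu$-almost everywhere whenever $(a,w)$ converges. Hence
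$$H_{km}=P_k(D_{km}),\qquad N_{km}=\sum_jP_k(D_{jm})$$
are continuous in $(a,w)$. Define a vector field on $\Delta_K\times\Delta_K^M$ by
$$d_j^0=c_{jM}-\mu(A_j(a)),\qquad d^m_k=N_{km}\sum_lH_{lm}-H_{km}\sum_lN_{lm}\quad(1\le m\le M).$$
Each block sums to zero. If $a_j=0$, then $d_j^0\ge0$. If $w_{km}=0$, then $H_{km}=0$ and so $d_k^m\ge0$. Lemma A.1 provides a zero $(a^M,w)$.

At this zero, $d^0=0$ gives $\mu(D_{jm})=w_{jm}/M$. Thus $\sum_lN_{lm}=K/M>0$. The equation $d^m=0$ now gives $H_{km}=p_mN_{km}$ for all $k$, where $p_m=\sum_lH_{lm}/\sum_lN_{lm}\in[0,1]$.

Set $\hat Y^M=j$ on $A_j(a^M)$, and define
$$h_j^M(s)=\tfrac1M\min\{m\ge1:G_j^{a^M}(s)\le c_{jm}\},\qquad T^M=h^M_{\hat Y^M}(Z_{\hat Y^M}),\qquad p^M(m/M)=p_m.$$
Each $h_j^M$ is nondecreasing, and $T^M=m/M$ on $D_{jm}$. So $T^M$ is uniform on $\{1/M,\dots,1\}$ under $\mu$. For all $k$ and all functions $\psi$,
$$\mathbb E_k\big[(\mathbf 1\{\hat Y^M=k\}-p^M(T^M))\,\psi(T^M)\big]=0.\tag{A.1}$$

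**Step 2: Passing to the limit.** By compactness and Helly's selection theorem, there is a subsequence along which $a^M\to a$ and each $h_j^M$ converges pointwise to a nondecreasing $h_j$. Set $\hat Y=j$ on $A_j(a)$ and $T=h_{\hat Y}(Z_{\hat Y})$. Almost surely, $\hat Y^M=\hat Y$ eventually and $T^M\to T$. Thus $T$ is uniform under $\mu$.

A monotone function takes only countably many values more than once, and $T$ almost surely avoids these values. Hence $Z_{\hat Y}$ is a function of $(\hat Y,T)$, which proves property 2.

Let $u_k=dP_k/d\mu$. It lies in $(0,K]$ almost surely by mutual absolute continuity. Choose Borel versions
$$\eta_{jk}(t)=\mathbb E_\mu[u_k(Z)\mid\hat Y=j,\ T=t]$$
with values in $(0,K]$ everywhere. The variable $V^M=p^M(h^M_{\hat Y}(Z_{\hat Y}))$ is a function of $(\hat Y,T)$, and it equals $p^M(T^M)$ whenever $\hat Y^M=\hat Y$. For every continuous $\psi$ on $[0,1]^2$, it follows that
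$$\mathbb E_\mu\big[\eta_{\hat Yk}(T)(C_k-V^M)\psi(T,V^M)\big]=\mathbb E_k\big[(C_k-V^M)\psi(T,V^M)\big]\longrightarrow0.$$
The limit uses (A.1) with the test function $t\mapsto\psi(t,p^M(t))$, the uniform continuity of $\psi$, and dominated convergence.

Along a further subsequence, the $\mu$-law of $(\hat Y,T,V^M)$ converges weakly to a law $\nu$ on $\{1,\dots,K\}\times[0,1]^2$. All these laws have the same $(\hat Y,T)$-marginal. Approximate $(j,t)\mapsto\eta_{jk}(t)$ by continuous functions in $L^1$ of this marginal. The resulting error is uniform in $M$, so
$$\int\eta_{jk}(t)\,(\mathbf 1\{j=k\}-v)\,\psi(t,v)\,d\nu(j,t,v)=0.\tag{A.2}$$

**Step 3: The confidence is determined by $T$.** Let $w_j(t,v)$ be the conditional probability of $j$ given $(t,v)$ under $\nu$. By (A.2), for $\nu$-almost every $(t,v)$ and every $k$,
$$w_k\,\eta_{kk}(t)=v\sum_jw_j\,\eta_{jk}(t).\tag{A.3}$$
Equivalently, $w=v\,wW(t)$, where $W(t)_{jk}=\eta_{jk}(t)/\eta_{kk}(t)$ is a positive matrix with unit diagonal. Since $w$ is a probability vector, $v>0$, and then every $w_k>0$.

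By Perron's theorem, a positive eigenvector of a positive matrix belongs to its spectral radius $\rho$. Here $\rho(W(t))\ge1$, and therefore
$$v=p(t):=1/\rho(W(t))\in(0,1]\qquad\nu\text{-almost surely}.$$
The function $p$ is measurable because $\rho$ is continuous. Substituting $v=p(t)$ in (A.2) gives $\mathbb E_k[(C_k-p(T))\psi(T)]=0$ for all continuous $\psi$. This is property 1.

Finally, $w_j>0$ implies $\mu(\hat Y=j)>0$, so $a_j>0$. Taking $b_j=\log a_j$ gives the stated form of $\hat Y$. ∎

**Proof of (3.1).** For any solution, property 1 gives (A.3) with $v=p(t)$ and $w_j=\mu(\hat Y=j\mid T=t)$. For $K=2$, this reads
$$(1-v)w_1\eta_{11}=vw_2\eta_{21},\qquad(1-v)w_2\eta_{22}=vw_1\eta_{12}.$$
These equations force $0<v<1$ and $w_1\sqrt{\eta_{11}\eta_{12}}=w_2\sqrt{\eta_{21}\eta_{22}}$. When $Z_2=-Z_1$, property 2 makes $Z$ a function of $(\hat Y,T)$, so $\eta_{\hat Yk}(T)=u_k(Z)$. Integrating over $t$ yields (3.1). ∎

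### A.3 Proof of Theorem 4.1

Almost surely no two validation points share a coordinate value, so each point is picked exactly once. Fix $k$ and set $L=M+4+\log(n_k/\delta)$. We may assume $L\le n_k$, since $\mathrm{Err}_k\le1$. Let $I_t$ indicate that a point of class $k$ is picked at step $t$, with $I_t=0$ at the final step.

**Step 1: The residuals stay small.** We claim that at every step
$$\lambda_k(q_t)\,(\mathbf 1\{j_t=k\}-q_t)\le0.\tag{A.4}$$
Let $\Lambda=\lambda_{j_t}(q_t)=\min_l\lambda_l(q_t)$.

- If $\Lambda<0$, then $q_t=0$. The product is $\Lambda$ when $k=j_t$ and zero otherwise.
- If $\Lambda\ge0$ and $k\ne j_t$, the product is $-q_t\lambda_k(q_t)\le0$.
- If $\Lambda\ge0$ and $k=j_t$, the product is $\Lambda(1-q_t)$. This is zero, because $\Lambda>0$ forces $q_t=1$ by continuity and maximality.

By (A.4) and $\|\omega\|_2\le1$, each update of $R_k$ increases $\|R_k\|_2^2$ by at most one. There are $n_k$ such updates. Hence at all times
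$$\|R_k\|_1\le\sqrt{(M+1)n_k}.\tag{A.5}$$

**Step 2: Rounding.** For $\sigma\in\{\pm1\}^{M+1}$, indexed from $0$, define $g_t^\sigma=\sigma_{Mp_t}(\mathbf 1\{j_t=k\}-p_t)\in[-1,1]$. The sequence $(j_t,q_t,I_t)$ does not depend on the coins. Given the data, the $g_t^\sigma$ are therefore independent. Since $\sum_m\omega_m(q)|q-m/M|\le1/(2M)$,
$$\mathbb E[g^\sigma_t\mid\text{data}]\le\langle\sigma,\omega(q_t)\rangle(\mathbf 1\{j_t=k\}-q_t)+\frac1{2M}.$$
Sum over the steps with $I_s=1$, and apply (A.5) and the maximal form of Hoeffding's inequality. With probability at least $1-e^{-L}$, for all $t$,
$$\sum_{s\le t}g_s^\sigma I_s\le\sqrt{(M+1)n_k}+\frac{n_k}{2M}+\sqrt{2n_kL}.\tag{A.6}$$

**Step 3: From the sample to the population.**

**Lemma A.2.** Let $g_t\in[-1,1]$ be a function of the coins and the first $t-1$ picked points with their labels. With probability at least $1-e\sqrt{n_k}\,e^{-L}$, for all $t$,
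$$S_t:=\sum_{s\le t}g_s\big(n_kP_k(B_s)-I_s\big)\le2\sqrt{n_kL}.$$

*Proof.* Condition on the coins and on the points of all other classes. Replace the class-$k$ sample by a Poisson process with intensity $n_kP_k$. The algorithm remains well defined, because it does not use the sample sizes.

Given the first $t-1$ picks, the class-$k$ points in the current region $Q$ form a Poisson process with intensity $n_kP_k|_Q$. This follows by induction from the strong Markov property, since each step scans $Q$ in decreasing order of one coordinate and stops at the first point.

Let $\tau$ be the largest $j_t$-th logit among the remaining points of other classes, or $-\infty$ if none remain. Put $\theta=n_kP_k(Q\cap\{z_{j_t}\ge\tau\})$. As $Z_{j_t}$ has no atoms, class-$k$ points arrive at unit rate when the scan is measured by $n_kP_k$-mass. The conditional law of $(n_kP_k(B_t),I_t)$ is thus that of $(\min(E,\theta),\mathbf 1\{E<\theta\})$, with $E$ a standard exponential variable. For every real $x$,
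$$\mathbb E\exp\big(-x\mathbf 1\{E<\theta\}+(1-e^{-x})\min(E,\theta)\big)=\int_0^\theta e^{-x}e^{-se^{-x}}\,ds+e^{-\theta e^{-x}}=1.$$

Take $\beta=\sqrt{L/n_k}\le1$. The process
$$F_t=\exp\sum_{s\le t}\Big(-\beta g_sI_s+(1-e^{-\beta g_s})\,n_kP_k(B_s)\Big),$$
frozen after the final step, is then a nonnegative martingale with $F_0=1$. We have $1-e^{-x}\ge x-x^2$ for $|x|\le1$, and $\sum_sP_k(B_s)\le1$. Hence $\log F_t\ge\beta S_t-\beta^2n_k$. By Ville's maximal inequality, outside an event of probability $e^{-L}$,
$$S_t\le L/\beta+\beta n_k=2\sqrt{n_kL}\quad\text{for all }t.$$

Conditioning the Poisson process to have exactly $n_k$ points recovers the original sample. That event has probability at least $1/(e\sqrt{n_k})$, which gives the claim. ∎

**Step 4: Conclusion.** Apply (A.6) to every $\sigma$. Apply Lemma A.2 to every $g^\sigma$ and to $g\equiv\pm1$. The total failure probability is at most
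$$\big(2^{M+1}+(2^{M+1}+2)e\sqrt{n_k}\big)e^{-L}\le2^{M+4}\sqrt{n_k}\,e^{-L}\le\delta.$$
On the remaining event, for all $t$ and $\sigma$,
$$\sum_{s\le t}g_s^\sigma P_k(B_s)\le\frac1{2M}+(3+\sqrt2)\sqrt{\frac L{n_k}},\qquad P_k(B_t)\le\frac1{n_k}+4\sqrt{\frac L{n_k}}\le5\sqrt{\frac L{n_k}}.$$

By (4.1), each set $\{T\ge x\}$ is a union of initial blocks and a subset of one further block. The confidence takes values on the grid, so the supremum over $\phi$ in $\mathrm{Err}_k$ is attained at a sign vector $\sigma$. The first bound controls the complete blocks and the second controls the partial block. Since $8+\sqrt2<10$, the theorem follows. ∎

### A.4 Proof of Theorem 4.3

**Part (a).** For a member of $\mathcal H_M$, write $m=m_{\hat Y}(Z_{\hat Y})$. Let $\mathcal F_k$ consist of the functions $\sigma_m(C_k-v_m)$, over all $b$ and $(m_j)$, with $\sigma\in\{\pm1\}^M$ and $v\in\{0,1\}^M$. Its convex hull contains $C_k$ and every $(C_k-\hat P)\phi(\hat P)$ with $|\phi|\le1$.

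On $N$ points, the decisions are determined by the signs of at most $NK^2$ affine functions of $b\in\mathbb R^K$. These have at most $(2NK^2+1)^K$ sign patterns. Each $m_j$ has at most $(N+1)^M$ restrictions to the points. So $\mathcal F_k$ has at most
$$(2NK^2+1)^K(N+1)^{KM}4^M$$
restrictions. The Vapnik–Chervonenkis inequality and a union bound over $k$ bound all deviations of empirical means by
$$O\Big(\sqrt{\big(KM\log(NK)+\log(1/\delta)\big)/N}\Big)\le\varepsilon/2,$$
with probability at least $1-\delta$.

On this event, Acc and every $\mathrm{TECE}_k$ are within $\varepsilon/2$ of their empirical versions throughout $\mathcal H_M$. Maximize empirical accuracy subject to empirical $\text{Max-TECE}\le\varepsilon/2$. Every exactly calibrated member is feasible, and both conclusions follow.

**Part (b).** Call classes $1,\dots,\ell$ *hard* and the others *easy*. For an easy class $i$, let $P_i$ be the law of $U+3e_i$, where $U$ is uniform on $[0,1]^K$ and $e_i$ is the $i$-th basis vector. Draw a uniformly random set $S$ of $s=\lfloor K/\ell\rfloor\ge K/(2\ell)$ easy classes. Give every hard class the law $\frac1s\sum_{i\in S}P_i$.

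*An accurate calibrated rule exists.* Set $b_j=0$ for hard $j$, $b_j=-3$ for $j\in S$, and $b_j=-1$ otherwise. Under $P_i$ with $i$ easy and $i\notin S$, the decision is $i$. Under $P_i$ with $i\in S$, it is uniform on $\{1,\dots,\ell,i\}$. Report confidence $1/(\ell+1)$ when the decision is hard or belongs to $S$, and confidence $1$ otherwise. This predictor lies in $\mathcal H_2$ and has $\text{Max-TECE}=0$. Its accuracy is at least $1-(s+\ell)/K\ge1-2/\ell$.

*No algorithm finds such a rule.* For the algorithm's output, write $\xi=\text{Max-TECE}$ and $c_i=\mathbb E_i\hat P$. The hard classes share one law, so their recalls sum to at most one. One of them has recall at most $1/\ell$, and hence
$$\frac1s\sum_{i\in S}c_i\le\frac1\ell+\xi.\tag{A.7}$$

Let $S_0\subseteq S$ be the set of mixture components that appear among the hard samples, so $|S_0|\le\ell N$. Let $\bar c$ be the average of $c_i$ over the easy classes outside $S_0$. Given the data and the algorithm's randomness, the $c_i$ of easy classes are fixed, and $S$ is uniform among the $s$-sets of easy classes containing $S_0$. The conditional expectation of the left side of (A.7) is therefore at least
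$$(1-|S_0|/s)\,\bar c\ge\bar c-2/\ell .$$
This yields $\mathbb E\bar c\le3/\ell+\mathbb E\xi$.

Every easy class satisfies $r_i\le c_i+\xi$. Bounding the recalls of the hard classes and of $S_0$ by one, we get
$$\mathrm{Acc}\le\frac{\ell+\ell N}K+\bar c+\xi\le\frac1\ell+\bar c+\xi .$$
Thus $\mathbb E[\mathrm{Acc}-2\xi]\le4/\ell$ on average over $S$, and so this holds for some fixed $S$. ∎
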